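# The Path-Length Exponent of Online Interior-point Methods with $p$ Time-Varying Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online interior-point method of Lupien, Shames, and Lesage-Landry tracks a convex program whose right-hand side, or load, changes over time. Its dynamic regret bound is linear in the path length, and its constraint violation is at most the load variation $V_b$. We determine how far the first guarantee can be improved while keeping the second. We consider compact problems accessed through a self-concordant barrier, with bounded, uniformly strictly feasible loads of fixed dimension $p$ and no nondegeneracy assumption. For $p\ge2$, a fixed and sufficiently large barrier parameter, and a constant number of barrier evaluations per round, the optimal worst-case regret over long horizons is $V_b^{1-2^{2-p}}$, up to one logarithmic factor. The lower bound holds for all randomized algorithms. The upper bound is attained by restarting from stored iterates. We also determine, up to constants, the number of evaluations needed to remain $\epsilon$-optimal. For load paths of unit length it is $\epsilon^{-(1-2^{-p})}$. Finally, short-step methods that store at most $M$ points suffer regret $\Omega(V_bM^{-1/(2^p-1)})-1$, so a linear bound is the best possible for such methods when $M$ is constant.

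## I. Introduction

Many real-time decision problems consist of one convex program that is solved repeatedly with a changing right-hand side. In online optimal power flow, for example, the network and the costs are fixed while the demand moves. Lupien, Shames, and Lesage-Landry [1] address this setting with `OIPM-TEC`, which takes two Newton steps per round. They state a dynamic regret bound $O(1+V_T)$ and a violation bound $V_b$, where $V_T$ and $V_b$ are the path lengths of the optima and of the loads. Their variant `εOIPM-TEC` maintains a tolerance $\epsilon$ with one Newton system per round.

Two features of this result leave its limits unclear. First, the analysis uses a uniform bound on the inverse of the Karush–Kuhn–Tucker (KKT) matrix. That bound forces the marginal prices to be constant (Remark 1), so it excludes a change of marginal generator. Second, the method discards its past iterates. The KKT matrix at a point does not depend on the load, so an old factorization becomes useful again whenever the load comes back near it.

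We therefore ask: *without a bound on the inverse KKT matrix, what is the smallest regret compatible with violation $V_b$ and a constant number of Newton systems per round?* The answer depends on the number $p$ of independently varying loads. Up to a logarithm, the regret is bounded for two loads, and it is $V_b^{1/2}$ for three, $V_b^{3/4}$ for four, and $V_b^{7/8}$ for five.

*Related work.* The method of [1] extends an online Newton method for equality constraints [2]. Harish [3] analyzes warm starts for second-order cone programs whose load increments lie below a threshold that depends on the accuracy. These methods start from the latest iterate. Yıldırım and Wright [4] store the iterates of a previous solve and restart from an advanced one that can absorb the perturbation. Our selection rule applies their idea to the whole history.

Storing solutions with their sensitivities and ellipsoids of validity is the principle of Pope's in situ adaptive tabulation [5]. Related caches are used in predictive control [6], [7]. Srinivas and Blum [8] restart from all previous solutions and prove competitive ratios in a metric model of running time. We do not claim the idea of caching. Our contribution is to determine what it can achieve in terms of path length.

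Approximating a Lipschitz convex function on an entire $p$-dimensional ball takes $\Theta(\epsilon^{-p/2})$ affine pieces in the worst case [9]; see [10] for one-parameter solution paths. Arya, da Fonseca, and Mount [11] refine this bound using surface area, through the reciprocity of primal and dual volumes. We use the same reciprocity, on slices of every dimension, to obtain a bound in terms of the length of a curve. To our knowledge, this bound and its exponents are new.

Lower bounds for short-step methods are usually derived from distances in the barrier metric [12]. Distances between successive targets do not suffice for a method that may restart from any stored point, so we count disjoint caps instead.

Under Assumptions 1–3 below, and with constants depending on $p$, on the barrier parameter, and on the budget per round, our contributions are as follows.

- For $p\ge2$, every algorithm that accesses the problem through a constant number of barrier evaluations per round, and has violation at most $V_b$, has worst-case regret $\Omega(V_b^{1-2^{2-p}})$ over long horizons (Corollary 1). One evaluation per round attains this rate up to a logarithm, with no bound on the load increments (Theorem 1).
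- We determine, up to constants, the total number of evaluations needed for $\epsilon$-accurate tracking, for all small $\epsilon$ and all path-length budgets $V\ge1$ (Theorem 2 and Corollary 1).
- For short-step methods we determine the trade-off between memory and regret up to logarithms (Theorems 3 and 5). The lower bound holds on an explicit second-order cone program and for every self-concordant barrier.

## II. Preliminaries

### A. Definitions

Let $Q\subset\mathbb R^N$ be the convex set defined by the inequality constraints, and let $A\in\mathbb R^{p\times N}$. The problem with load $b$ is
$$
v(b)=\min\{c^\top x:\ x\in Q,\ Ax=b\}. \tag{1}
$$
Equality constraints that never change are eliminated by restricting to an affine subspace. Thus $p$ counts only the directions in which the load varies.

As in [1], the decision $x_t$ is chosen after observing $b_0,\dots,b_{t-1}$. With Euclidean norms, set
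$$
R_{\rm d}(T)=\sum_{t=1}^T\big[c^\top x_t-v(b_t)\big],\qquad
\mathrm{Vio}(T)=\sum_{t=1}^T\big[\operatorname{dist}(x_t,Q)+\|Ax_t-b_t\|\big].
$$
Let $V_b=\sum_{t=1}^T\|b_t-b_{t-1}\|$, and let $V_T$ be the sum of the Hausdorff distances between consecutive optimal sets. Since $V_b\le\|A\|V_T$, upper bounds in $V_b$ imply upper bounds in $V_T$.

We also compare each decision with the last observed problem:
$$
\mathrm{Gap}(T)=\sum_{t=1}^T\big[c^\top x_t-v(b_{t-1})\big],\qquad
R_{\rm d}(T)=\mathrm{Gap}(T)+v(b_0)-v(b_T). \tag{2}
$$
An algorithm is *$\epsilon$-accurate* if every $x_t$ is feasible and $\epsilon$-optimal for the load $b_{t-1}$. This implies $\mathrm{Vio}(T)=V_b$ and the epsilon-regret bound $\sum_t[c^\top x_t-v(b_t)-\epsilon]^+\le\|c\|V_T$ of [1].

An algorithm knows $A$ and $c$, and accesses $Q$ through a barrier $\phi$. A *call* at a point $x$ either reports that $x\notin\operatorname{int}Q$ or returns $\phi(x)$, $\nabla\phi(x)$, and $\nabla^2\phi(x)$. One call supplies the data of one Newton system. Other computation, including searching stored data, is not charged. The symbols $C_p$ and $\gamma_p$ denote positive constants that depend only on $p$ and may change between occurrences.

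#### 1) Assumptions

Let $B$ be the closed unit ball of $\mathbb R^p$.

1. The set $Q$ is compact with nonempty interior, and $\phi$ is a $\nu$-self-concordant barrier for it. The objective varies by at most $1$ over $Q$.
2. All loads lie in $B$, and every load in $2B$ is feasible: $2B\subseteq AQ$.
3. The algorithm is initially given a finite library of records with weight $\nu$ that covers $B$, in the sense defined below.

The bound on the objective is a normalization, and Assumption 2 is a uniform Slater condition. Assumption 3 replaces the offline initialization of [1]. We show below that it can always be met with at most $C_p\nu^{p/2}$ records. By (2), $|R_{\rm d}-\mathrm{Gap}|\le1$.

#### 2) Newton Step

For a self-concordant function $f$ that is closed and has a positive definite Hessian, write $\|h\|_x^2=h^\top\nabla^2f(x)h$, and let $\|\cdot\|_x^*$ be the dual norm. We use the following facts from [13, Ch. 2] and [14, Ch. 5].

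- **(F1)** If $r=\|x'-x\|_x<1$, then $x'\in\operatorname{dom}f$ and $(1-r)\|h\|_x\le\|h\|_{x'}\le\|h\|_x/(1-r)$. In particular, an affine function $\ell$ that is nonnegative on the domain satisfies $|\nabla\ell^\top h|\le\ell(x)\|h\|_x$.
- **(F2)** If the Newton decrement $\lambda=\|\nabla f(x)\|_x^*$ is less than $1$, a full Newton step gives decrement at most $(\lambda/(1-\lambda))^2$. The minimizer $\bar x$ satisfies $\|\bar x-x\|_x\le\lambda/(1-\lambda)$.
- **(F3)** The barrier satisfies $\nu\ge1$, $\|\nabla\phi(x)\|_x^*\le\sqrt\nu$, and $\nabla\phi(x)^\top(x'-x)\le\nu$ for all $x'\in Q$.
- **(F4)** The Legendre conjugate of $f$ is self-concordant with a positive definite Hessian.

For $x\in\operatorname{int}Q$ and $H=\nabla^2\phi(x)$, define
$$
S(x)=(AH^{-1}A^\top)^{-1},\qquad
\lambda(x,\eta)=\min_y\|\eta c+\nabla\phi(x)-A^\top y\|_x^*,
$$
$$
\Delta(x;b,\eta)=\arg\min_h\big\{(\eta c+\nabla\phi(x))^\top h+\tfrac12h^\top Hh:\ Ah=b-Ax\big\}.
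$$
The vector $\Delta$ is the primal part of the infeasible Newton step of [1].

A *record* with weight $\eta$ is a pair $(x,\eta)$ with $\lambda(x,\eta)\le1/9$, stored together with the answer to a call at $x$. Its *load* is $Ax$. It *covers* $b$ if $\|b-Ax\|_{S(x)}\le1/9$. Set
$$
\beta=1+\frac1{10\sqrt\nu},\qquad \eta_j=\nu\beta^j .
$$
A record with weight $\eta_j$ has *level* $j$. The first lemma is the standard short-step estimate.

**Lemma 1.** *Every record satisfies $c^\top x-v(Ax)\le2\nu/\eta$. If $(x,\eta)$ covers $b$ and $\eta'\in\{\eta,\beta\eta\}$, then $\Delta=\Delta(x;b,\eta')$ satisfies $\|\Delta\|_x\le1/4$, and $(x+\Delta,\eta')$ is a record with load $b$.*

*Proof.* Let $\bar x$ minimize $\eta c^\top x'+\phi(x')$ subject to $Ax'=Ax$. By (F3), its optimality gap is at most $\nu/\eta$. By (F2) on this affine subspace, $\|\bar x-x\|_x\le1/8$. Hence $\eta c^\top(x-\bar x)\le(1/9+\sqrt\nu)/8\le\nu$, which proves the first claim.

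Writing $\beta\eta c+\nabla\phi=\beta(\eta c+\nabla\phi)-(\beta-1)\nabla\phi$ gives $\lambda(x,\eta')\le\beta/9+1/10\le2/9$. The decomposition
$$
\Delta=\Delta(x;Ax,\eta')+H^{-1}A^\top S(x)(b-Ax)
$$
is $H$-orthogonal. Therefore
$$
\|\Delta\|_x^2=\lambda(x,\eta')^2+\|b-Ax\|_{S(x)}^2\le\tfrac5{81}<\tfrac1{16}.
$$
If $y$ is the multiplier in the definition of $\Delta$, then $\Delta$ is the unconstrained Newton step of $(\eta'c-A^\top y)^\top x+\phi(x)$. Now (F2) gives $\lambda(x+\Delta,\eta')\le1/9$. ∎

**Remark 1.** Assumption 4 of [1] is printed as a bound on the KKT matrix, but it is used in Lemma 5 there as a bound $1/m$ on the inverse. The lower right block of the inverse is $-S(x)$. Suppose that $\|S(x)\|\le1/m$ at all interior points with $Ax=b$. For $\|d\|<\sqrt m$, both points $x\pm H^{-1}A^\top S(x)d$ lie in $Q$ by (F1). Letting $x$ approach an optimum gives $v(b+d)+v(b-d)\le2v(b)$. The convex function $v$ is therefore affine within distance $\sqrt m$ of $b$. The load increments in [1] are smaller than $\sqrt m$, so the prices $\nabla v(b_t)$ never change.

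On that narrower class, (2) already turns the estimates of [1] into a regret bound without $V_T$. Our lower bounds concern the class in which prices may move.

We now introduce the quantity that governs our results. For $\eta\ge1$ and $V\ge1/\eta$, let $a\ge1$ be the unique number such that
$$
n_i=\min\{a^{2^{i-1}},\sqrt\eta\}\quad(1\le i\le p),\qquad a\,n_1\cdots n_p=\eta V. \tag{3}
$$
Define $\Pi(\eta,V)=n_1\cdots n_p=\eta V/a$. Since $a\,n_1\cdots n_p=\min_{0\le j\le p}a^{2^j}\eta^{(p-j)/2}$, solving for $a$ gives
$$
\Pi(\eta,V)=\min_{0\le j\le p}\ V^{1-2^{-j}}\,\eta^{\,1+(p-j-2)2^{-j-1}}. \tag{4}
$$
All exponents of $\eta$ lie in $[1/2,p]$, so
$$
s^{1/2}\,\Pi(\eta,V)\le\Pi(s\eta,V)\le s^p\,\Pi(\eta,V)\qquad(s\ge1). \tag{5}
$$
The terms $j=0$ and $j=p$ give $\Pi\le\eta^{p/2}$ and $\Pi\le(\eta V)^{1-2^{-p}}$. For $p\ge2$, put $\theta=1-2^{2-p}$. Then, for $V\ge1$,
$$
\Pi(\eta,V)\le\eta V^\theta\min\{1,(V^2/\eta)^{2^{-p}}\},\qquad \Pi(V,V)=V^{1+\theta}. \tag{6}
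$$
The inequality uses $j=p-2$ and $j=p-1$. The equality holds because $a=V^{2^{2-p}}$ solves (3) when $\eta=V$.

**Lemma 2 (packing along a curve).** *Let Assumptions 1–2 hold, and let $\eta\ge\nu$ and $V\ge1/\eta$. Consider a finite sequence of records with weight $\eta$, none of which covers the load of a later one. If their loads lie on a curve in $B$ of length at most $V$, the sequence has at most $C_p\Pi(\eta,V)$ members.*

The proof is given in Appendix A. To meet Assumption 3, repeatedly add the exact central point with weight $\nu$ for an uncovered load. By Lemma 2 and $\Pi\le\eta^{p/2}$, this stops after at most $C_p\nu^{p/2}$ additions.

## III. Algorithms

The algorithms of this section show that the lower bounds of Section IV have the right order. The first takes a Newton step from the most accurate stored iterate that can absorb the current load.

> **Algorithm 1.** Start with the initial library. For $t=0,1,\dots,T-1$:
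> 1. Observe $b_t$. Among the records that cover $b_t$, select one, $(x,\eta_j)$, of highest level.
> 2. Set $x_{t+1}=x+\Delta(x;b_t,\eta_{j+1})$, using the stored data.
> 3. Make one call at $x_{t+1}$ and store $(x_{t+1},\eta_{j+1})$.

The algorithm needs neither $T$ nor $V_b$.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $V\ge\max\{1,V_b\}$. For every $T$, Algorithm 1 has $\mathrm{Vio}(T)=V_b$ and*
$$
R_{\rm d}(T)\le
\begin{cases}
C_1\nu,&p=1,\\
C_p\,\nu^{3/2}\,V^{1-2^{2-p}}(1+\log V),&p\ge2.
\end{cases} \tag{7}
$$

*Proof.* A covering record always exists by Assumption 3. By Lemma 1, $x_{t+1}\in Q$ and $Ax_{t+1}=b_t$, so the violation is $V_b$.

A record of level $j\ge1$ is created only when no existing record of level $j$ covers the current load. All loads lie on the polygonal curve through $b_0,\dots,b_T$. By Lemma 2, at most $C_p\Pi(\eta_j,V)$ rounds create a record of level $j$. Lemma 1 then gives
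$$
\mathrm{Gap}(T)\le C_p\,\nu\sum_{j\ge1}\frac{\Pi(\eta_j,V)}{\eta_j}. \tag{8}
$$
Note that $\log\beta\ge1/(11\sqrt\nu)$. For $p=1$, the sum is at most $\sum_j\eta_j^{-1/2}$, which is bounded by an absolute constant.

For $p\ge2$, apply (6). At most $22\sqrt\nu\log V$ levels $j\ge1$ have $\eta_j\le V^2$, and each contributes at most $V^\theta$. The other terms are dominated by a geometric series with first term $V^\theta$ and ratio $\beta^{-2^{-p}}$. Its sum is at most $C_p\sqrt\nu\,V^\theta$. Identity (2) completes the proof. ∎

When a tolerance is prescribed, the natural cost is the total number of calls. Let $J$ be the smallest integer with $\eta_J\ge2\nu/\epsilon$.

> **Algorithm 2.** Start with the initial library. For $t=0,1,\dots,T-1$:
> 1. Observe $b_t$.
> 2. While a highest-level record $(x,\eta_j)$ covering $b_t$ has $j<J$, make a call at $x'=x+\Delta(x;b_t,\eta_{j+1})$ and store $(x',\eta_{j+1})$.
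> 3. Select a record $(x,\eta_J)$ covering $b_t$. Set $x_{t+1}=x+\Delta(x;b_t,\eta_J)$, without making a call.

**Theorem 2.** *Let Assumptions 1–3 hold, let $0<\epsilon\le1$, and let $V\ge\max\{1,V_b\}$. Algorithm 2 is $\epsilon$-accurate. For every horizon, it makes at most $C_p\sqrt\nu\,\Pi(\nu/\epsilon,V)$ calls in total.*

*Proof.* Each new record covers $b_t$, so the loop terminates. Accuracy follows from Lemma 1. As in Theorem 1, level $j$ receives at most $C_p\Pi(\eta_j,V)$ records. By (5), $\Pi(\eta_j,V)\le\beta^{-(J-j)/2}\Pi(\eta_J,V)$. Sum over $j\le J$, and use $\eta_J\le3\nu/\epsilon$ together with (5). ∎

For $V=1$, (3) gives $\Pi(1/\epsilon,1)=\epsilon^{-(1-2^{-p})}$. For general $V\ge1$, the first cases are:

| $p$ | $\Pi(1/\epsilon,V)$ |
|---|---|
| 1 | $\epsilon^{-1/2}$ |
| 2 | $\min\{\epsilon^{-1},\ V^{1/2}\epsilon^{-3/4}\}$ |
| 3 | $\min\{\epsilon^{-3/2},\ V^{1/2}\epsilon^{-1},\ V^{3/4}\epsilon^{-7/8}\}$ |

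The logarithm in (7) disappears if $T$ and $V$ are known and the budget is one call per round *on average*. Write the bound of Theorem 2 as $C\,\Pi(1/\epsilon,V)$, where $C=C(p,\nu)$. For $T\ge C$, choose $\epsilon$ so that this equals $T$. For $p\ge2$, (6) then gives $R_{\rm d}(T)\le1+T\epsilon\le1+CV^\theta$.

To limit memory, fix $T\ge2$ and let $J$ now be the smallest integer with $\eta_J\ge\nu T$. Modify Algorithm 1 in two ways.

- If the selected record has level $J$, use $\eta_J$ in step 2 and skip step 3.
- Before adding a record to a level that already holds $M$ records, empty that level.

**Theorem 3.** *Under the hypotheses of Theorem 1, let $M$ exceed a suitable constant depending on $p$. The modified algorithm holds $O(M\sqrt\nu\log T)$ records besides the initial ones and has violation $V_b$. Its regret is at most the right-hand side of (7) plus*
$$
C_p\,\nu^{3/2}\,V_b\,M^{-1/(2^p-1)}\log T .
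$$

*Proof.* Level $0$ is never emptied, so feasibility holds as before. The memory bound follows from $J=O(\sqrt\nu\log T)$. A round that selects level $J$ contributes at most $2/T$ to the gap.

Split the records created at level $j$ into batches, separated by the times at which that level is emptied. Lemma 2 applies to each batch. The final batches of all levels contribute at most the right-hand side of (8).

Every other batch has $M$ records. If the load travels a distance $V'$ between its first and last records, Lemma 2 gives $M\le C_p\max\{1,\eta_jV'\}^{1-2^{-p}}$. For $M>C_p$, this implies $\eta_jV'\ge(M/C_p)^{1+1/(2^p-1)}$. The batch therefore contributes at most
$$
2\nu M/\eta_j\le C_p\,\nu\,V'M^{-1/(2^p-1)} .
$$
Within one level, the distances $V'$ sum to at most $V_b$. Summing over the $J$ levels completes the proof. ∎

## IV. Worst-case Dispatch Example

Fix $\eta,V\ge1$, and take $a,n_1,\dots,n_p$ from (3). Each of $p$ loads has a generator with a quadratic cost, and any remaining imbalance $w$ is bought at cost $\|w\|$. In the form (1), with $x=(g,w,s,r)\in\mathbb R^{2p+2}$, the problem is
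$$
\begin{gathered}
q(g)=\frac\eta2\sum_{i=1}^p\frac{g_i^2}{n_i^2},\qquad Ax=g+w,\qquad c^\top x=\frac{s+r}3,\\
Q_0=\{x:\ q(g)\le s,\ \|w\|\le r,\ s+r\le3\}.
\end{gathered} \tag{9}
$$
This second-order cone program satisfies Assumptions 1–2, with $\nu=4$, for the barrier
$$
\phi_0=-\log(s-q(g))-\log(r^2-\|w\|^2)-\log(3-s-r).
$$

*The loads.* Let $Z$ be the grid of points with
$$
z_i\in\frac{n_i}{2p\eta}\,\{0,1,\dots,\lfloor n_i\rfloor-1\},\qquad\text{and put}\qquad \delta=\frac1{32p^2\eta}.
$$
Its size $n=|Z|$ satisfies $2^{-p}\Pi\le n\le\Pi$, where $\Pi=\Pi(\eta,V)$. For $z\in Z$, all coordinates of $z$ and of $\nabla q(z)$ lie in $[0,1/(2p)]$. Hence, for distinct $z,z'\in Z$,
$$
\|z\|\le\tfrac12,\qquad\|\nabla q(z)\|\le\tfrac12,\qquad q(z)\le\tfrac18,\qquad q(z-z')\ge4\delta . \tag{10}
$$

A *sweep* starts at a corner of $Z$ and visits every point once, moving back and forth with coordinate $1$ changing fastest and coordinate $p$ slowest. It makes at most $n_i\cdots n_p$ moves along axis $i$. By (3), $n_i\le a\,n_1\cdots n_{i-1}$. The length of a sweep is therefore at most
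$$
\sum_{i=1}^p n_i\cdots n_p\,\frac{n_i}{2p\eta}\le\frac{a\Pi}{2\eta}=\frac V2 . \tag{11}
$$
The repeated squaring in (3) is what allows each axis an equal share of this length.

*The caps.* For $z\in Z$, define the affine function
$$
\begin{aligned}
\ell_z(x)&=3c^\top x-q(z)-\nabla q(z)^\top(Ax-z)\\
&=[s-q(g)]+q(g-z)+[r-\nabla q(z)^\top w].
\end{aligned} \tag{12}
$$
The three terms on the second line are nonnegative on $Q_0$, and the last is at least $r/2$. They all vanish at $(z,0,q(z),0)$. Thus a point of $Q_0$ with load $z$ has optimality gap exactly $\ell_z(x)/3$.

Let $K_z=\{x\in Q_0:\ell_z(x)<\delta\}$. On this cap,
$$
s-q(g)<\delta,\qquad q(g-z)<\delta,\qquad\|w\|\le r<2\delta . \tag{13}
$$
Since $\sqrt q$ is a norm, (10) and (13) show that the caps are pairwise disjoint.

We hide an independent constraint in each cap. For $\tau\in(0,\delta/2]^Z$, let
$$
Q_\tau=\{x\in Q_0:\ \ell_z(x)\ge\tau_z\ \text{ for all }z\in Z\}.
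$$
The point $(z,0,q(z)+\tau_z,0)$ lies in $K_z$ and hence in no other cap. The value function of $Q_\tau$ therefore satisfies
$$
3v(z)=q(z)+\tau_z\qquad(z\in Z). \tag{14}
$$

**Lemma 3.** *There are barriers $\phi_\tau$ for the sets $Q_\tau$ with the following properties.*

1. *Assumptions 1–3 hold with $\nu=144$ and with an initial library that does not depend on $\tau$.*
2. *$\phi_\tau=24\phi_0+2\sum_z\chi(2-\ell_z/\tau_z)$, where $\chi$ is a fixed $C^3$ function that vanishes on $(-\infty,0]$.*
3. *Every load sequence in $Z$ has $V_T\le2V_b$.*

The proof is given in Appendix B. The next theorem places no restriction on step sizes, memory, or feasibility. We only assume that decisions have finite expected norm.

**Theorem 4.** *For every $p\ge1$ and $\kappa\ge1$ there is $\gamma=\gamma(p,\kappa)\in(0,1)$ with the following property. Let $\eta,V\ge1$, $\Pi=\Pi(\eta,V)$, and $T_0=\lceil6\Pi\rceil$. There is a distribution over problems and load sequences, satisfying Assumptions 1–3 with $N=2p+2$, $\nu=144$, and $V_b,V_T\le V$, such that every randomized algorithm making at most $\kappa\Pi$ calls before choosing $x_{T_0}$ has*
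$$
\mathbb E\big[\mathrm{Gap}(T)+2(\mathrm{Vio}(T)-V_b)\big]\ge\gamma\,\frac\Pi\eta\qquad\text{for all }T\ge T_0 . \tag{15}
$$
*On these instances, $R_{\rm d}(T)\ge\mathrm{Gap}(T)$.*

*Proof.* Let $L=\lceil16\cdot9^{\kappa2^p}\rceil$. Draw the $\tau_z$ independently and uniformly from $\{2^{-1}\delta,\dots,2^{-L}\delta\}$. The load starts at the corner of $Z$ with the largest coordinates. In each round, independently, it advances one position along a sweep with probability $1/3$ and otherwise stays. It remains at the last point once it gets there. By (11) and Lemma 3, $V_b,V_T\le V$.

For $z\in Z\setminus\{b_0\}$, we have $0\le z\le b_0$ coordinatewise. Thus $q(b_0)\ge q(z)+q(b_0-z)\ge q(z)+4\delta$. By (14), $v(b_0)\ge v(b_T)$, so $R_{\rm d}\ge\mathrm{Gap}$.

We first show that a good decision must estimate $\tau_z$. Condition on $\tau$ and on everything up to the choice of $x_t$. Put $z=b_{t-1}$ and $u=Ax_t-z$. The quantity $\|Ax_t-b_t\|-\|b_t-z\|$ equals $\|u\|$ if the load stays, and it is at least $-\|u\|$ otherwise. Its conditional expectation is thus at least $\|u\|/3$. By (10), (12), and (14),
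$$
c^\top x_t-v(z)\ge\tfrac13(\ell_z(x_t)-\tau_z)-\tfrac16\|u\| .
$$
Since $\|\nabla\ell_z\|\le2$, we also have $2\operatorname{dist}(x_t,Q_\tau)\ge[\tau_z-\ell_z(x_t)]^+$. Combining these estimates gives
$$
\mathbb E\big[\mathrm{Gap}(T)+2(\mathrm{Vio}(T)-V_b)\big]\ge\frac13\,\mathbb E\sum_{t=1}^T\big|\ell_{b_{t-1}}(x_t)-\tau_{b_{t-1}}\big| . \tag{16}
$$

Next, as $\tau$ varies, a call at a fixed point $x$ has at most three possible answers. If $x\notin\operatorname{int}Q_0$, or if $x$ lies in no cap, the answer does not depend on $\tau$. Otherwise $x$ lies in exactly one cap $K_z$, and there are three cases.

- If $\tau_z\ge\ell_z(x)$, the answer is that $x$ is not interior.
- If $\tau_z\le\ell_z(x)/2$, the answer is that of $24\phi_0$.
- Otherwise $\tau_z\in(\ell_z(x)/2,\ell_z(x))$, and this interval contains at most one admissible value.

The sweep is completed after $3(n-1)$ rounds on average. By Markov's inequality, with probability at least $1/2$ every point of $Z$ occurs among $b_0,\dots,b_{T_0-1}$. Fix such a load sequence, and fix the algorithm's random choices. Both are independent of $\tau$.

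The algorithm makes at most $\kappa2^pn$ calls before choosing $x_{T_0}$. There are therefore at most $3^{\kappa2^pn}$ sequences of answers, and each determines $x_1,\dots,x_{T_0}$.

Let $x(z)$ be the decision that follows the first occurrence of $z$. Call $z$ a *hit* if $|\ell_z(x(z))-\tau_z|<2^{-L-1}\delta$. Admissible values are at least $2^{-L}\delta$ apart, so the answers determine $\tau_z$ at every hit. A vector $\tau$ with at least $n/2$ hits is thus specified by its answers, its set of hits, and at most $n/2$ further coordinates. The probability of at least $n/2$ hits is at most
$$
3^{\kappa2^pn}\,2^n\,L^{n/2}\,L^{-n}\le2^{-n}\le\tfrac12 .
$$
Hence, with probability at least $1/4$, the sum in (16) is at least $(n/2)\,2^{-L-1}\delta$. Since $n\delta\ge2^{-p}\Pi/(32p^2\eta)$, inequality (15) follows. ∎

The proof uses only the distance to a single defining half-space. It therefore also applies when violation is summed over individual constraints, as in [1].

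**Corollary 1.** *Consider instances satisfying Assumptions 1–3 with $\nu=144$ and $V_b,V_T\le V$, where $V\ge1$.*

1. *Let $p\ge2$ and $T\ge\lceil6V^{1+\theta}\rceil$. Every randomized algorithm that makes at most $k\ge1$ calls per round and guarantees $\mathrm{Vio}(T)\le V_b$ has, on some instance,*
$$
\mathbb E\,R_{\rm d}(T)\ge\gamma(p,7k)\,V^{1-2^{2-p}} .
$$
2. *Let $p\ge1$ and $0<\epsilon\le\gamma(p,1)/8$. Every $\epsilon$-accurate algorithm makes at least $\gamma_p\Pi(1/\epsilon,V)$ calls in the worst case over instances and horizons.*

*Proof.* For the first claim, take $\eta=V$ in Theorem 4, and use $T_0\le7\Pi$ and (6).

For the second, take $\kappa=1$ and $\eta=\gamma/(8\epsilon)$. An $\epsilon$-accurate algorithm has $\mathrm{Vio}=V_b$ and $\mathrm{Gap}(T_0)\le7\Pi\epsilon<\gamma\Pi/\eta$. It must therefore exceed $\Pi(\eta,V)$ calls with positive probability. Now apply (5). ∎

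The barriers $\phi_\tau$ are designed to hide information. We now show that, for short-step methods, the same exponent is forced on the fully known problem (9), whatever barrier is used.

A *short-step method* holds a finite set of interior points, initially $M_0\ge1$ arbitrary ones. A *step* selects a point $x$ in their convex hull and adds a point $x'$ with $\|x'-x\|_x\le1/2$, in the local norm of any self-concordant barrier for $Q$. Points may be discarded at any time. After observing $b_t$, the method makes at most $k$ steps. It then plays a point $x_{t+1}$ of the convex hull with $Ax_{t+1}=b_t$. It may know the problem and all future loads. Algorithm 1 and its limited-memory version are short-step methods with $k=1$.

**Theorem 5.** *In each case below, there is a problem of the form (9) and a finite load sequence with $V_b\le V$ on which every short-step method of the stated kind satisfies the bound.*

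1. *If $p\ge2$ and $V\ge2^{p+1}M_0$, then $\mathrm{Gap}\ge\gamma_p4^{-k}V^{1-2^{2-p}}$.*
2. *If $p=2$ and $V\ge8M_0$, then $\mathrm{Gap}\ge\gamma_2\,8^{-k}\log V$.*
3. *If $p\ge1$, $V\ge1$, and the method never holds more than $M$ points, then*
$$
\mathrm{Gap}\ge\frac{4^{-k}}{768p^2}\,V\,M^{-1/(2^p-1)} .
$$

*In all cases, $R_{\rm d}\ge\mathrm{Gap}-1$.*

*Proof.* Suppose that at some moment the method holds at most $n/2$ points. Suppose that the loads later perform a sweep, and that at most $K$ steps are made between that moment and the last decision for the sweep. We claim that the gaps of the decisions for the sweep sum to at least
$$
\frac{n\delta}6\,2^{-2K/n}. \tag{17}
$$

Because the caps are disjoint, some $n'\ge n/2$ of them contain no held point at the initial moment. For each of these, let $\mu_z$ be the minimum of $\delta$ and of the values of $\ell_z$ at all points held since then. Initially $\mu_z=\delta$. By (F1), a step satisfies $\ell_z(x')\ge\ell_z(x)/2\ge\mu_z/2$. The new point lies in at most one cap, so a step decreases at most one $\mu_z$. At the end, $\prod_z(\mu_z/\delta)\ge2^{-K}$.

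The decision for load $z$ has gap at least $\mu_z/3$. The arithmetic–geometric mean inequality gives $\sum_z\mu_z\ge n'\delta\,2^{-K/n'}$, which proves (17).

*Case 1.* Use one sweep with $\eta=V$. By (6), $n\ge2^{-p}V^{1+\theta}\ge2M_0$. Apply (17) with $K=kn$.

*Case 2.* The parameter pair $(4^j,2^j)$ in (3) gives $n_1=n_2=2^j$ and $q(g)=\|g\|^2/2$. The problem (9) is thus the same for every $j$. Concatenate the sweeps for $j=1,\dots,\lfloor\log_2V\rfloor-1$. Each transition has length at most $1/2$, so the total length is at most $\sum_j(2^{j-1}+1/2)\le V$.

Sweep $j$ has $n=4^j$ and $n\delta=1/128$. At most $4kn/3$ steps are made from the start until its end. If $4^j\ge2M_0$, it contributes at least $8^{-k}/768$ by (17). Since $V\ge8M_0$, the number of such sweeps is at least $\frac12\log_2V-1\ge\frac16\log_2V$.

*Case 3.* Let $a=\lceil(2M)^{1/(2^p-1)}\rceil\le4M^{1/(2^p-1)}$, and use the parameter pair $(a^{2^p},1)$. Then $n_i=a^{2^{i-1}}$, $n=a^{2^p-1}\ge2M$, and $n\delta=1/(32p^2a)$. A sweep has length at most $1/2$. Perform $\lceil V\rceil$ sweeps, alternately forward and backward, so that $V_b\le V$. Estimate (17) applies from the start of each sweep with $K=kn$. Each sweep contributes at least $4^{-k}/(192p^2a)$, and summing gives the bound. ∎

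Fix $p\ge2$, $\nu$, $k$, and the size of the initial library, and let $M$ be at least a sufficiently large multiple of $\log T$. Theorems 3 and 5 show that the optimal regret of short-step methods with memory $M$, for large $V$ and long horizons, is
$$
V^{1-2^{2-p}}+V\,M^{-1/(2^p-1)}
$$
up to powers of $\log V$ and $\log T$. By Case 3, a short-step method that keeps only its current iterate cannot improve on a linear bound, even with one load.

## V. Conclusion

For bounded, uniformly strictly feasible loads of dimension $p\ge2$, we identified $1-2^{2-p}$ as the optimal path-length exponent of the dynamic regret, given violation $V_b$ and a constant number of barrier evaluations per round. A bound linear in the path length, as in [1], can thus be improved for every fixed $p$, even without a bound on the inverse KKT matrix. No exponent below one holds for all $p$, and short-step methods obtain the improvement only with growing memory.

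A factor $\log V$ remains between Theorem 1 and Corollary 1. It is absent under an average call budget when $T$ and $V$ are known, and it is necessary for short-step methods when $p=2$. We have not settled the other cases. We have also not optimized the dependence on $p$ and $\nu$, and the constant in Theorem 4 decreases very rapidly with the call budget. Searching the library efficiently is a separate question.

## Appendix

### A. Proof of Lemma 2

*Step 1: a self-concordant function of the load.* Let
$$
\psi(b)=\min\{\eta c^\top x+\phi(x):Ax=b\},
$$
with minimizer $\bar x(b)$. This is a closed convex function whose domain contains the interior of $2B$. Its conjugate is $y\mapsto\phi^*(A^\top y-\eta c)$, and $A$ has full row rank by Assumption 2. Applying (F4) twice shows that $\psi$ is self-concordant. Differentiating gives
$$
\nabla^2\psi(b)=S(\bar x(b)),\qquad A^\top\nabla\psi(b)=\eta c+\nabla\phi(\bar x(b)).
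$$
By Assumption 1 and (F3), $\nabla\psi(b)^\top(Ax'-b)\le\eta+\nu\le2\eta$ for all $x'\in Q$. If $\|b\|\le3/2$, the vector $Ax'-b$ can be any vector of norm $1/2$, so $\|\nabla\psi(b)\|\le4\eta$. The self-concordant function $f=\psi+\frac\eta2\|\cdot\|^2$ therefore satisfies
$$
\nabla^2f\succeq\eta I,\qquad\|\nabla f\|\le6\eta\qquad\text{on }\tfrac32B. \tag{18}
$$

*Step 2: disjoint ellipsoids.* Let $W$ be the set of loads of the records. Local norms at loads now refer to $f$. Put $\rho=1/25$ and $E(z)=\{u:\|u-z\|_z\le\rho\}$. By (18), $E(z)\subset\frac32B$ for $z\in W$.

Let $(x,\eta)$ have load $z$, and let $z'$ be the load of a later record. By (F2), $\|\bar x(z)-x\|_x\le1/8$. By (F1), $\nabla^2f(z)\succeq S(\bar x(z))\succeq(7/8)^2S(x)$. Since the record does not cover $z'$, we obtain $\|z'-z\|_z>7/72$.

If $E(z)$ and $E(z')$ had a common point, two applications of (F1) would give
$$
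\|z'-z\|_z\le\rho+\rho/(1-\rho)^2<7/72 .
$$
The loads are therefore distinct, and their ellipsoids are pairwise disjoint.

*Step 3: counting on a slice.* Write the eigenvalues of $\nabla^2f(z)$ as $(\eta/\alpha_i(z))^2$, where $0<\alpha_1\le\dots\le\alpha_p$. By (18), $\alpha_p\le\sqrt\eta$. Put $\omega=2^{p/2}$.

Let $0\le k\le p$, and let $W'\subseteq W$ lie in a ball with center $o$ and radius $R$. If $k<p$, suppose that $\alpha_{k+1}(z)\ge100\,\omega\eta R$ for all $z\in W'$. We claim that
$$
\sum_{z\in W'}\frac1{\alpha_1(z)\cdots\alpha_k(z)}\le2^p\omega\,360^p . \tag{19}
$$

If $k=0$, every $E(z)$ with $z\in W'$ contains $o$, so $|W'|\le1$.

Now let $k\ge1$, and fix $z\in W'$. Put $H=\nabla^2f(z)$. Let the columns of $U\in\mathbb R^{p\times k}$ be orthonormal eigenvectors corresponding to $\alpha_1,\dots,\alpha_k$. By the Cauchy–Binet formula, the squared $k\times k$ minors of $U$ sum to $1$. Hence some set $\mathcal I$ of $k$ rows has $|\det U_{\mathcal I}|\ge1/\omega$. All singular values of $U_{\mathcal I}$ are at most $1$, so $\|U_{\mathcal I}^{-1}\|\le\omega$.

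We show that $E(z)$ has a large section in the coordinate plane $o+\mathbb R^{\mathcal I}$. Choose $\xi\in\mathbb R^{\mathcal I}$ with $U_{\mathcal I}^\top\xi=U^\top(z-o)$, and put $\zeta=o+\xi$. Then $U^\top(\zeta-z)=0$ and $\|\zeta-z\|\le2\omega R$. If $k=p$, then $\zeta=z$. Otherwise,
$$
\|\zeta-z\|_z\le2\omega R\,\eta/\alpha_{k+1}\le\rho/2 .
$$
In both cases, $E(z)$ contains the $k$-dimensional ellipsoid
$$
F(z)=\{u\in o+\mathbb R^{\mathcal I}:\ \|u-\zeta\|_z\le\rho/2\}.
$$
Its volume is $\sigma_k(\rho/2)^k(\det H_{\mathcal{II}})^{-1/2}$, where $\sigma_k$ is the volume of the unit $k$-ball.

The partial gradient $\nabla_{\mathcal I}f$ is injective on $(o+\mathbb R^{\mathcal I})\cap\frac32B$, by strict convexity. On $F(z)$, its Jacobian determinant is at least $(1-\rho)^{2k}\det H_{\mathcal{II}}$, by (F1). Also, $H_{\mathcal{II}}\succeq U_{\mathcal I}\operatorname{diag}\big((\eta/\alpha_i)^2\big)_{i\le k}U_{\mathcal I}^\top$. Since $\rho(1-\rho)^2/2\ge1/60$, the image of $F(z)$ has volume at least
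$$
\sigma_k60^{-k}\sqrt{\det H_{\mathcal{II}}}\ \ge\ \frac{\sigma_k(\eta/60)^k}{\omega\,\alpha_1\cdots\alpha_k}.
$$
For the points assigned the same set $\mathcal I$, these images are disjoint. By (18), they lie in a ball of volume $\sigma_k(6\eta)^k$. Summing over the at most $2^p$ sets $\mathcal I$ proves (19).

*Step 4: counting along the curve.* Take $a$ and $n_i$ from (3). Define the *type* of $z\in W$ as the smallest $k\in\{0,\dots,p-1\}$ with $\alpha_{k+1}(z)>n_{k+1}$, or as $p$ if there is none. A point of type $k$ has $\alpha_1\cdots\alpha_k\le n_1\cdots n_k$.

Applying (19) with $k=p$ and the ball $B$ shows that at most $C_p\Pi$ points have type $p$.

Suppose that some point has type $k<p$. Then $n_{k+1}<\alpha_{k+1}\le\sqrt\eta$. Hence $n_i=a^{2^{i-1}}$ for all $i\le k+1$, and $n_1\cdots n_k=n_{k+1}/a$.

Set $R=n_{k+1}/(100\,\omega\eta)$. Since $n_{k+1}\le a\Pi=\eta V$, we have $R\le V$. The curve is therefore covered by at most $2V/R$ balls of radius $R$. By (19), each ball contains at most $C_pn_{k+1}/a$ points of type $k$. Their total number is at most
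$$
\frac{2V}R\cdot\frac{C_pn_{k+1}}a=200\,\omega\,C_p\,\frac{\eta V}a=200\,\omega\,C_p\,\Pi .
$$
Summing over the $p+1$ types completes the proof. ∎

### B. Proof of Lemma 3

*The barrier.* Let $\chi(u)=0$ for $u\le0$, and let
$$
\chi(u)=-\log(1-u)-u-\frac{u^2}2-\frac{u^3}3\qquad(0<u<1).
$$
This function is nonnegative, convex, and $C^3$. For $0<u<1$,
$$
0\le\chi'\le\frac1{1-u},\qquad\chi''\ge\frac1{(1-u)^2}-3,\qquad0\le\chi'''\le\frac2{(1-u)^3}.
$$
Define $\phi_\tau$ by the formula in the lemma. It is $C^3$ on $\operatorname{int}Q_\tau$ and tends to infinity at the boundary.

The term indexed by $z$ is nonzero only where $\ell_z<2\tau_z\le\delta$, so at most one term is nonzero at any point. Where all of them vanish, the derivatives of $\phi_\tau$ up to order three are those of $24\phi_0$, which is a $96$-self-concordant barrier.

Otherwise, $u=2-\ell_z(x)/\tau_z\in(0,1)$ for exactly one $z$. For a direction $h$, put
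$$
\sigma^2=D^2\phi_0(x)[h,h],\qquad e=\frac{|\nabla\ell_z^\top h|}{\tau_z},\qquad\xi=\frac e{1-u},\qquad\Gamma^2=D^2\phi_\tau(x)[h,h].
$$
Since $\ell_z\ge0$ on $Q_0$, (F1) gives $e\le2\sigma$. Therefore
$$
\Gamma^2\ge24\sigma^2,\qquad\Gamma^2\ge24\sigma^2+2\xi^2-6e^2\ge2\xi^2 .
$$
It follows that
$$
|D^3\phi_\tau[h,h,h]|\le48\sigma^3+4\xi^3\le\Big(\frac2{\sqrt{24}}+\sqrt2\Big)\Gamma^3\le2\Gamma^3,
$$
$$
|D\phi_\tau[h]|\le48\sigma+2\xi\le(\sqrt{96}+\sqrt2)\,\Gamma\le12\,\Gamma .
$$
Thus $\phi_\tau$ is a $144$-self-concordant barrier.

*The assumptions.* The objective takes values in $[0,1]$. For $\|b\|\le2$, the point $(0,b,1,2)$ belongs to $Q_0$ and, by (13), to no cap. Hence $2B\subseteq AQ_\tau$.

Build a library for $(Q_0,24\phi_0)$ from exact central points with weight $144$, as described after Lemma 2. At such a point, stationarity in $s$ gives
$$
\frac1{s-q(g)}=2+\frac1{3-s-r}. \tag{20}
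$$
Suppose that the point lies in a cap $K_z$. By (10) and (13), $q(g)\le2q(z)+2q(g-z)\le1/4+2\delta$, so $s+r\le1/4+5\delta<1$. The right-hand side of (20) is then at most $5/2$, whereas the left-hand side exceeds $1/\delta\ge32$. This is a contradiction.

The library points therefore lie in no cap. They are interior to every $Q_\tau$, and calls at them have the same answers for $\phi_\tau$ as for $24\phi_0$. The same library thus serves for all $\tau$.

*Variation of the optima.* By (12) and (14), an optimal point for the load $z\in Z$ lies in $K_z$ and satisfies $g-z=-w$ and $s-q(z)=\tau_z-r$. By (13), it is within distance $4\delta$ of $(z,0,q(z),0)$.

Distinct grid points satisfy $\|z-z'\|\ge1/(2p\eta)\ge16\delta$ and $|q(z)-q(z')|\le\|z-z'\|/2$. The Hausdorff distance between their optimal sets is therefore at most
$$
\tfrac{\sqrt5}2\|z-z'\|+8\delta\le2\|z-z'\| .
$$
Summing along the load sequence gives $V_T\le2V_b$. ∎
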